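\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\theoremstyle{definition}
\newtheorem{assumption}{\textsc{Assumption}}[section]
\newtheorem{theorem}{\textsc{Theorem}}[section]
\newtheorem{remark}{\textsc{Remark}}[section]
\newtheorem{lemma}{\textsc{Lemma}}[section]

\title{An Elementary Proof of the Null Limit Theory for\\
Adaptive Change Point Tests in High-Dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}: In this article, we give a short proof of the main
theorem of \citet{zws}, which states that their $L_q$-norm based U-statistic
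processes converge jointly to Gaussian processes that are independent across
even $q$. We regard each process as the mass that a random signed measure
gives to a box, and show that these measures converge to independent white
noises. Asymptotic normality comes from the classical central limit theorem,
applied to a fixed number of block sums, and tightness comes from a single
fourth moment inequality. Neither a martingale central limit theorem nor a
classification of overlapping time indices is needed. The argument uses four
moments instead of eight and allows slower decay of the cumulants. We also
give a complete derivation of the limiting null distribution of the
self-normalized test statistics.

\section{Introduction}
\label{sec:intro}

Whether the mean of a sequence of random vectors stays constant is a basic
question in change point analysis. When the dimension $p$ is large, the best
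way to answer it depends on how many components are affected by the change.
For dense changes, \citet{wzvs} combined a U-statistic for the squared $L_2$
norm of the change with the self-normalization of \citet{shaozhang}. For
one-sample and two-sample problems, \citet{he} showed that U-statistics
targeting different $L_q$ norms are asymptotically independent, so that their
$p$-values are easy to combine. \citet{zws}, referred to below as ZWS, brought
these ideas together in a change point test with power against both dense and
sparse changes. The validity of that test rests on their Theorem 2.1, a joint
functional central limit theorem for a family of three-parameter processes,
and on its consequence for the test statistics, their Theorem 2.2.

The proof in ZWS is long. Finite-dimensional convergence is obtained from a
martingale central limit theorem. This calls for the second moment of a
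conditional variance, which is a sum over four tuples of time indices that have
to be sorted according to their overlaps. Tightness is obtained from an eighth
moment bound, involving cumulants of all orders up to eight, and a general
chaining lemma. Later, \citet{zws2} followed the same argument to prove
asymptotic normality of the one-sample statistics under four moments, without
process convergence. Among general results, the closest are the functional
de Jong theorems of \citet{dkp1,dkp2}. They concern one-parameter processes,
and their fourth moment or contraction conditions must be verified in each
application. We are not aware of another proof of the theorem of ZWS, and we
use none of the results just mentioned.

Our starting point is that the kernel $\sum_l z_{1,l}\cdots z_{q,l}$ is linear
in each argument. Summing it over a product of $q$ disjoint time blocks
therefore amounts to evaluating it once, at the $q$ block sums. Given the
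earlier blocks, this value is a sum of i.i.d.\ real variables indexed by the
last block, and the classical central limit theorem applies. Its conditional
variance is a single quadratic form, so no time indices remain to be counted.
One fourth moment inequality then serves both to pass from such products to
arbitrary boxes and to prove tightness. The approach has two further benefits.
The assumptions become weaker, and the limit is represented by white noise, so
that each covariance is a volume.

The individual tools are well known. Approximation by products of disjoint
intervals goes back to the construction of multiple integrals by \citet{ito};
for its use with U-statistics, see \citet[Chapter 11]{janson} and \citet{bj}.
Conditioning on one part of the sample to obtain a normal limit in any dimension
is the idea behind the cross U-statistics of \citet{kimramdas}. Our moment
inequality is proved by the usual induction for the lemma of \citet{bonami}
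[see \citet[Section 9.1]{odonnell}], and deducing tightness from moments of box
increments is the method of \citet{chentsov} and \citet{bw}. Our contribution
is to combine these tools for the present problem, and we prove the versions
that we need.

The article proceeds as follows. Section~\ref{sec:test} recalls the statistics
and states the two theorems, and Section~\ref{sec:concl} concludes. The proofs
are given in full in Section~\ref{sec:proofs}, after the references.

\section{Test Statistics and Theoretical Properties}
\label{sec:test}

Let $Z_0,Z_1,\ldots,Z_n$ be i.i.d.\ vectors in $\R^p$ with mean zero and
covariance matrix $\Sigma$. Their law may depend on $n$, and $p=p_n\to\infty$ at
an arbitrary rate. Under the null hypothesis we observe $X_t=\mu+Z_t$ for
$t=1,\ldots,n$.

We fix a finite set $I$ of positive even integers, and for $q\in I$ we put
\[
\sigma_q^2=\sum_{i,j=1}^p\Sigma_{ij}^q,\qquad a_{n,q}=n^{q/2}\sigma_q .
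\]
We write $[n]=\{1,\ldots,n\}$, $P^x_k=x(x-1)\cdots(x-k+1)$ and
$\|\xi\|_4=(\E\xi^4)^{1/4}$. The symbol $|A|$ stands for the cardinality of a
set, $\lambda$ for Lebesgue measure, $\sum^*$ for a sum over pairwise distinct
indices, and $\leadsto$ for weak convergence in the supremum norm. An empty
product equals one, and a sum over a list of zero indices has exactly one term.

\subsection{U-statistic and Self-normalization}

The two-sample statistic of ZWS for the sub-sample $X_s,\ldots,X_e$ split at
$k$ is
\[
U_{n,q}(k;s,e)=\sum_{l=1}^p\ \sum^*_{s\le i_1,\ldots,i_q\le k}\
\sum^*_{k<j_1,\ldots,j_q\le e}\ \prod_{h=1}^q(X_{i_h,l}-X_{j_h,l}).
\]
It vanishes if either side of the split has fewer than $q$ observations. Their
test statistic is
\[
\widetilde T_{n,q}=\max_{2q\le k\le n-2q}
\frac{U_{n,q}(k;1,n)^2}
{n^{-1}\sum_{t=q}^{k-q}U_{n,q}(t;1,k)^2+n^{-1}\sum_{t=k+q}^{n-q}U_{n,q}(t;k+1,n)^2}.
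\]
On $\T=\{(a,r,b):0\le a\le r\le b\le1\}$, define
$D_{n,q}(r;[a,b])=U_{n,q}(\fl{nr};\fl{na}+1,\fl{nb})$ and, for $0\le c\le q$,
\[
S_{n,q,c}(r;[a,b])=\sum_{l=1}^p\ \sum^*_{\fl{na}<i_1,\ldots,i_c\le\fl{nr}}\
\sum^*_{\fl{nr}<j_1,\ldots,j_{q-c}\le\fl{nb}}\
\prod_{h=1}^cZ_{i_h,l}\prod_{h=1}^{q-c}Z_{j_h,l}.
\]
Under the null, $\mu$ cancels in $U_{n,q}$. Expanding the product and summing
over the unused indices gives
\begin{equation}\label{eq:DS}
D_{n,q}(r;[a,b])=\sum_{c=0}^q(-1)^{q-c}\binom qc
P^{\fl{nr}-\fl{na}-c}_{q-c}\,P^{\fl{nb}-\fl{nr}-q+c}_{c}\,S_{n,q,c}(r;[a,b]).
\end{equation}

\subsection{Limiting Null Distribution}

We work under the following assumption.

\begin{assumption}\label{ass}
The components of $Z_0$ have finite fourth moments. With
\[
\kappa_{ijkl}=\operatorname{cum}(Z_{0,i},Z_{0,j},Z_{0,k},Z_{0,l}),\qquad
\rho_{ij}=|\Sigma_{ij}|+\max_{k,l}|\kappa_{ijkl}|,
\]
there are constants $c_0>0$ and $K<\infty$, free of $n$, such that
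\[
\min_i\Sigma_{ii}\ge c_0\qquad\text{and}\qquad\max_i\sum_{j=1}^p\rho_{ij}\le K .
\]
\end{assumption}

\begin{remark}[Discussion of Assumptions]
Assumption 2.1 of ZWS imposes the same lower bound on the variances, together
with bounded eighth moments and, for some $\beta>2$,
\[
|\operatorname{cum}(Z_{0,l_1},\ldots,Z_{0,l_h})|\le
C_h\big(1\vee\max_{s,t}|l_s-l_t|\big)^{-\beta},\qquad h=2,\ldots,8 .
\]
The cases $h=2$ and $h=4$ give $\rho_{ij}\le(C_2+C_4)(1\vee|i-j|)^{-\beta}$,
which is summable in $j$ as soon as $\beta>1$. Thus their assumption implies
ours.
\end{remark}

To describe the limit, let $\Lambda_q=\{0<t_1<\cdots<t_q\le1\}$ and let $\nu_q$,
$q\in I$, be independent white noises on these simplices. That is, $\nu_q$ is a
centered Gaussian process indexed by the Borel subsets of $(0,1]^q$, with
$\E[\nu_q(B)\nu_q(B')]=\lambda(B\cap B'\cap\Lambda_q)$. Define
\[
Q_{q,c}(r;[a,b])=c!\,(q-c)!\ \nu_q\big((a,r]^c\times(r,b]^{q-c}\big).
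\]

\begin{theorem}\label{thm:S}
Under Assumption~\ref{ass}, jointly in $\ell_\infty(\T)$,
\[
\big\{a_{n,q}^{-1}S_{n,q,c}\big\}_{q\in I,\,0\le c\le q}\ \leadsto\
\big\{Q_{q,c}\big\}_{q\in I,\,0\le c\le q}.
\]
The limits are centered, jointly Gaussian and can be taken continuous, and the
families $\{Q_{q,c}\}_{c}$, $q\in I$, are mutually independent. If
$c_1\le c_2$, $L_i=(a_i,r_i]$ and $R_i=(r_i,b_i]$, then
\begin{multline}\label{eq:cov}
\operatorname{cov}\big(Q_{q,c_1}(r_1;[a_1,b_1]),Q_{q,c_2}(r_2;[a_2,b_2])\big)\\
=\binom{c_2}{c_1}c_1!\,(q-c_1)!\
\lambda(L_1\cap L_2)^{c_1}\,\lambda(R_1\cap L_2)^{c_2-c_1}\,
\lambda(R_1\cap R_2)^{q-c_2}.
\end{multline}
\end{theorem}

\begin{theorem}\label{thm:T}
Under Assumption~\ref{ass} and the null,
$\{n^{-q}a_{n,q}^{-1}D_{n,q}\}_{q\in I}\leadsto\{G_q\}_{q\in I}$ jointly in
$\ell_\infty(\T)$, where
\[
G_q(r;[a,b])=\sum_{c=0}^q(-1)^{q-c}\binom qc(r-a)^{q-c}(b-r)^c\,Q_{q,c}(r;[a,b]).
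\]
Moreover, jointly over $q\in I$,
\[
\widetilde T_{n,q}\ \stackrel{\mathcal D}{\longrightarrow}\
\widetilde T_q=\sup_{r\in[0,1]}
\frac{G_q(r;[0,1])^2}{\int_0^rG_q(u;[0,r])^2du+\int_r^1G_q(u;[r,1])^2du}.
\]
The $G_q$, and hence the $\widetilde T_q$, are mutually independent.
\end{theorem}

\begin{remark}[Comparison with ZWS]
These are Theorems 2.1 and 2.2 of ZWS. Setting all processes to zero outside
$\{a<r<b\}$ is a continuous operation, and it gives their formulation in
$\ell_\infty([0,1]^3)$. Two details of the statement deserve comment.

First, if $\max(a_1,a_2)\le r_1\le r_2\le\min(b_1,b_2)$, the three lengths in
\eqref{eq:cov} are $r_1-\max(a_1,a_2)$, $r_2-r_1$ and $\min(b_1,b_2)-r_2$, and we
recover the formula printed in ZWS. Equation \eqref{eq:cov} also gives the
correct value in every other configuration. For example, it is zero when
$c_1<c_2$ and $r_1>r_2$, in agreement with their Lemma 6.4.

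Second, ZWS reset $S_{n,q,c}$ to zero when one side of the split is empty. This
has no effect if $0<c<q$, no effect on $D_{n,q}$, and no effect where
$\min(r-a,b-r)\ge1/n$. For $c\in\{0,q\}$ the reset has to be dropped, as we have
done, if convergence is to be uniform up to the boundary. Indeed,
$Q_{q,0}(r;[a,1])$ is nondegenerate and free of $a$, whereas for irrational $r$
the reset process falls to zero as $a\uparrow r$.
\end{remark}

\section{Conclusion}
\label{sec:concl}

We have derived the null limit theory of the adaptive change point test from
the classical central limit theorem and elementary fourth moment bounds. The
dependence among components enters only through Lemma~\ref{lem:comp} below, so
the theorems extend to any model in which the first expectation in that lemma
stays bounded and the second tends to zero. It would be interesting to check
this under scale-free conditions such as those used for $q=2$ by \citet{wzvs}.
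The results of ZWS on power and on change point estimation are separate
questions, which we have not revisited.

\section{Technical Appendix}
\label{sec:proofs}

Assumption~\ref{ass} is in force throughout, and $C$ denotes a constant that
depends only on $c_0$, $K$ and $I$. We first deduce Theorem~\ref{thm:T} from
Theorem~\ref{thm:S}, and then prove Theorem~\ref{thm:S} from scratch.

\begin{proof}[Proof of Theorem~\ref{thm:T}]
After division by $n^q$, the product of the two falling factorials in
\eqref{eq:DS} tends to $(r-a)^{q-c}(b-r)^c$ uniformly on $\T$. The first
assertion and the independence thus follow from Theorem~\ref{thm:S}.

For a function $g$ on $\T$, put
$\Psi(g,r)=\int_0^rg(u;[0,r])^2du+\int_r^1g(u;[r,1])^2du$. The denominator in
$\widetilde T_{n,q}$ is exactly $\Psi(D_{n,q},k/n)$, so that
\[
\widetilde T_{n,q}=\Phi_n\big(n^{-q}a_{n,q}^{-1}D_{n,q}\big),\qquad
\Phi_n(g)=\max_{2q\le k\le n-2q}\frac{g(k/n;[0,1])^2}{\Psi(g,k/n)} .
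\]
If $g_n\to g$ uniformly, where $g$ is continuous and $\min_r\Psi(g,r)>0$, then
$\Phi_n(g_n)\to\sup_rg(r;[0,1])^2/\Psi(g,r)$. By the extended continuous mapping
theorem \citep[Theorem 1.11.1]{vw}, weak convergence is preserved by such maps
provided that the limit process almost surely has these properties of $g$. So it
remains to show that $\min_r\Psi(G_q,r)>0$ almost surely.

Let $\mathcal E$ be the event that $\Psi(G_q,r)=0$ for some $r\ge1/2$, and fix
$u\in(0,1/4)$. On $\mathcal E$, continuity gives $G_q(u;[0,r])=0$ for that $r$.
Isolating the term $c=q$ and using $1/4\le r-u\le1$, we obtain
\[
4^{-q}u^{-q/2}\big|\nu_q\big((0,u]^q\big)\big|\le
\sum_{c=0}^{q-1}u^{q/2-c}\sup_{u\le r\le1}
\big|\nu_q\big((0,u]^c\times(u,r]^{q-c}\big)\big| .
\]
The process inside the supremum is continuous in $r$, with independent centered
increments and variance at most $u^c$. By Doob's $L^2$ inequality, the right side
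has mean at most $2qu^{1/2}$, so it tends to zero in probability as $u\to0$. The
left side has the law of $4^{-q}|N(0,1/q!)|$ for every $u$. Hence
$P(\mathcal E)=0$. The case $r\le1/2$ is symmetric, because the reflection
$(t_1,\ldots,t_q)\mapsto(1-t_q,\ldots,1-t_1)$ shows that the processes
$G_q(r;[a,b])$ and $G_q(1-r;[1-b,1-a])$ have the same law.
\end{proof}

We now turn to Theorem~\ref{thm:S}. Given disjoint nonempty blocks
$A_1,\ldots,A_m\subset[n]$ and a set $J\subset[m]$, define
\[
Y_j=|A_j|^{-1/2}\sum_{i\in A_j}Z_i,\qquad
Y_J=\Big(\prod_{j\in J}Y_{j,l}\Big)_{l=1}^p,\qquad
\xi_J=\frac1{\sigma_{|J|}}\sum_{l=1}^pY_{J,l}\quad(|J|\in I).
\]
The following lemma contains all the calculations over components that we need.

\begin{lemma}\label{lem:comp}
For every choice of blocks:
\begin{enumerate}
\item[(i)] $\E\xi_J^4\le C$ whenever $|J|\in I$;
\item[(ii)] $\displaystyle
\E\Big(\frac{Y_J^T\Sigma Y_{J'}}{\sigma_{|J|+1}\sigma_{|J'|+1}}-\ind(J=J')\Big)^2
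\le\frac Cp$ whenever $|J|+1\in I$ and $|J'|+1\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Since every $q\in I$ is even, $\sigma_q^2\ge c_0^q\,p$. All sums below run over
$l_1,\ldots,l_4\in[p]$, and we abbreviate $\Sigma_{l_1l_2}$ to $\Sigma_{12}$, and
similarly for $\rho$ and $\kappa$. The matrix $\rho$ is symmetric with row sums at
most $K$, so summing one index at a time gives
\begin{equation}\label{eq:sums}
\sum\rho_{12}\rho_{34}\le K^2p^2,\qquad
\sum\rho_{12}\rho_{34}(\rho_{13}+\rho_{14})\le2K^3p .
\end{equation}
The vector $Y_j$ has covariance $\Sigma$ and fourth moments
\[
M_j:=\E[Y_{j,l_1}Y_{j,l_2}Y_{j,l_3}Y_{j,l_4}]
=\Sigma_{12}\Sigma_{34}+\Sigma_{13}\Sigma_{24}+\Sigma_{14}\Sigma_{23}
+\kappa_{1234}/|A_j| .
\]
For distinct $s,t\in\{1,2,3,4\}$, both $|\Sigma_{st}|$ and $|\kappa_{1234}|$ are
at most $\rho_{st}\le K$. Therefore $|M_j|\le C$ and
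\begin{equation}\label{eq:M}
M_j^2\le C(\rho_{12}\rho_{34}+\rho_{13}\rho_{24}+\rho_{14}\rho_{23}),\qquad
|M_j-\Sigma_{12}\Sigma_{34}|\le C(\rho_{13}+\rho_{14}).
\end{equation}

(i) By independence, $\sigma_{|J|}^4\,\E\xi_J^4=\sum\prod_{j\in J}M_j$. As
$|J|\ge2$, the product is at most $C\max_jM_j^2$ in absolute value. The sum is
thus at most $Cp^2$, by the first halves of \eqref{eq:M} and \eqref{eq:sums}.

(ii) Again by independence,
\[
\E(Y_J^T\Sigma Y_{J'})^2=\sum\Sigma_{12}\Sigma_{34}\,
\Sigma_{13}^{|J\setminus J'|}\,\Sigma_{24}^{|J'\setminus J|}\prod_{j\in J\cap J'}M_j .
\]
If $J\ne J'$, we may assume by symmetry that $J\setminus J'\neq\emptyset$. The
summand is then at most $C\rho_{12}\rho_{34}\rho_{13}$ in absolute value, and the
sum is at most $Cp$. If $J=J'$, then $Y_J^T\Sigma Y_J$ has mean $\sigma_{|J|+1}^2$
and variance
\[
\sum\Sigma_{12}\Sigma_{34}\Big\{\prod_{j\in J}M_j-(\Sigma_{12}\Sigma_{34})^{|J|}\Big\}
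\le C\sum\rho_{12}\rho_{34}(\rho_{13}+\rho_{14})\le Cp,
\]
where we replaced the factors $M_j$ one at a time using \eqref{eq:M}. In both
cases it remains to divide by $\sigma_{|J|+1}^2\sigma_{|J'|+1}^2\ge p^2/C$.
\end{proof}

Next we place the terms of the U-statistic on the simplex. For
$J=\{j_1<\cdots<j_q\}\subset[n]$, let
\[
\Gamma_{n,J}=\prod_{h=1}^q\Big(\frac{j_h-1}n,\frac{j_h}n\Big],\qquad
H_J=\frac1{\sigma_q}\sum_{l=1}^p\prod_{j\in J}Z_{j,l}.
\]
The cubes $\Gamma_{n,J}$ are disjoint subsets of $\Lambda_q$. Spreading the mass
$n^{-q/2}H_J$ uniformly over $\Gamma_{n,J}$ defines a random signed measure with
bounded density,
\[
\nu_{n,q}(B)=n^{q/2}\sum_{|J|=q}\lambda(B\cap\Gamma_{n,J})\,H_J .
\]
Writing $\underline t=\fl{nt}/n$ and sorting the indices in $S_{n,q,c}$, we have
\begin{equation}\label{eq:rep}
a_{n,q}^{-1}S_{n,q,c}(r;[a,b])=c!\,(q-c)!\
\nu_{n,q}\big((\underline a,\underline r]^c\times(\underline r,\underline b]^{q-c}\big).
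\end{equation}

\begin{lemma}\label{lem:mom}
For every Borel set $B\subset(0,1]^q$, we have
$\|\nu_{n,q}(B)\|_4^2\le C\lambda(B\cap\Lambda_q)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Suppose that $\E[\zeta^3\eta]=0$, and put $x=\|\zeta\|_4$ and $y=\|\eta\|_4$. By
H\"older's inequality and $4xy^3\le2x^2y^2+2y^4$,
\[
\E(\zeta+\eta)^4\le x^4+6x^2y^2+4xy^3+y^4\le(x^2+4y^2)^2 .
\]
Thus $\|\zeta+\eta\|_4^2\le\|\zeta\|_4^2+4\|\eta\|_4^2$. Let
$F_J=n^{q/2}\lambda(B\cap\Gamma_{n,J})H_J$ if $|J|=q$, and $F_J=0$ otherwise. We
claim that for $0\le k\le n$ and every $J'\subset[n]\setminus[k]$,
\[
\Big\|\sum_{J\subset[k]}F_{J\cup J'}\Big\|_4^2\le
\sum_{J\subset[k]}4^{|J|}\,\|F_{J\cup J'}\|_4^2 .
\]
This is trivial for $k=0$. For $k\ge1$, write the sum on the left as
$\zeta+\eta$, where $\eta$ collects the terms with $k\in J$. Then $\zeta$ does not
involve $Z_k$ and $\eta$ is linear in $Z_k$, so $\E[\zeta^3\eta]=0$. The claim for
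$(k,J')$ therefore follows from the claims for $(k-1,J')$ and
$(k-1,J'\cup\{k\})$.

Now take $k=n$ and $J'=\emptyset$. Lemma~\ref{lem:comp}(i) with blocks of size
one gives $\|H_J\|_4\le C$. Since $\lambda(\Gamma_{n,J})=n^{-q}$, we get
$\|F_J\|_4^2\le C\lambda(B\cap\Gamma_{n,J})$, and we sum over $J$.
\end{proof}

Let $\B_q$ be the set of boxes $\prod_{h=1}^q(s_h,t_h]$ with
$0\le s_h\le t_h\le1$, parametrized by their endpoints. This is a compact convex
subset of $\R^{2q}$, on which $\nu_{n,q}$ is a continuous function.

\begin{lemma}\label{lem:tight}
The sequence $(\nu_{n,q})_n$ is tight in the space of continuous functions on
$\B_q$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
A dyadic box is a product of intervals $((i_h-1)2^{-k_h},i_h2^{-k_h}]\subset(0,1]$,
and we call $k=(k_1,\ldots,k_q)\in\{0,1,\ldots\}^q$ its shape. With
$\bar k=k_1+\cdots+k_q$, there are $2^{\bar k}$ dyadic boxes of shape $k$, each of
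volume $2^{-\bar k}$. Let $\nu^*_k$ be the maximum of $|\nu_{n,q}(B)|$ over these
boxes. Bounding its fourth power by a sum and using Lemma~\ref{lem:mom},
\[
\E\nu^*_k\le\big(2^{\bar k}\cdot C2^{-2\bar k}\big)^{1/4}\le C2^{-\bar k/4}.
\]
The maximal dyadic subintervals of an interval are disjoint and cover its
interior, and at most two of them have any given length. Hence every box $B$ is,
up to a null set, a disjoint union of dyadic boxes, at most $2^q$ of each shape.
Only shapes with $2^{-\bar k}\le\lambda(B)$ can occur. Consequently, for all $n$,
\[
\E\sup_{B\in\B_q:\ \lambda(B)\le\delta}|\nu_{n,q}(B)|\le
C\sum_{k:\ 2^{-\bar k}\le\delta}2^{-\bar k/4}.
\]
The right side is the tail of a convergent series, so it tends to zero with
$\delta$. Finally, if the endpoints of two boxes differ by at most $\delta$, then
changing one side at a time writes the difference of their indicators as a signed
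sum of at most $2q$ indicators of boxes of volume at most $\delta$. The expected
modulus of continuity of $\nu_{n,q}$ thus tends to zero uniformly in $n$. As
$\nu_{n,q}$ vanishes on empty boxes, tightness follows from the Arzel\`a--Ascoli
theorem.
\end{proof}

The last lemma gives asymptotic normality and independence at the same time.

\begin{lemma}\label{lem:clt}
Suppose that $m$ is fixed and $\min_j|A_j|\to\infty$. Then the variables $\xi_J$,
for $J\subset[m]$ with $|J|\in I$, converge jointly in distribution to independent
standard normal variables.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
We use the classical central limit theorem in the following form. If
$\zeta_1,\ldots,\zeta_N$ are i.i.d.\ with mean zero and variance $v$, then
\begin{equation}\label{eq:clt}
\big|\E e^{\ii(\zeta_1+\cdots+\zeta_N)/\sqrt N}-e^{-v/2}\big|\le
N^{-1/2}\,\E|\zeta_1|^3 .
\end{equation}
Indeed, by Taylor's formula and $v^{3/2}\le\E|\zeta_1|^3$, both
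$x=\E e^{\ii\zeta_1/\sqrt N}$ and its Gaussian counterpart $y=e^{-v/(2N)}$ lie
within $\E|\zeta_1|^3/(3N^{3/2})$ of $1-v/(2N)$, and $|x^N-y^N|\le N|x-y|$.

Fix real numbers $\alpha_J$ and group the sets $J$ by their largest element. For
$k\in[m]$, put
\[
\eta_k=\sum_{\max J=k}\alpha_J\xi_J=V_k^TY_k,\qquad
V_k=\sum_{\max J=k}\frac{\alpha_J}{\sigma_{|J|}}\,Y_{J\setminus\{k\}},\qquad
v_k=\sum_{\max J=k}\alpha_J^2 .
\]
Given $Y_1,\ldots,Y_{k-1}$, the vector $V_k$ is fixed, and $\eta_k$ is the
normalized sum of the i.i.d.\ centered variables $V_k^TZ_i$, $i\in A_k$. Their
conditional variance $V_k^T\Sigma V_k$ tends to $v_k$ in $L^2$ by
Lemma~\ref{lem:comp}(ii). Also, $\E|V_k^TZ_i|^3=O(1)$ by Lemma~\ref{lem:comp}(i),
applied with $A_k$ replaced by $\{i\}$. Using \eqref{eq:clt} conditionally, we
obtain
\[
\E\Big|\E\big[e^{\ii\eta_k}\mid Y_1,\ldots,Y_{k-1}\big]-e^{-v_k/2}\Big|
\le|A_k|^{-1/2}\,\E|V_k^TZ_i|^3+\E|V_k^T\Sigma V_k-v_k|\to0 .
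\]
Since $\eta_1,\ldots,\eta_{k-1}$ are functions of $Y_1,\ldots,Y_{k-1}$, it follows
that
\[
\E e^{\ii(\eta_1+\cdots+\eta_k)}=e^{-v_k/2}\,\E e^{\ii(\eta_1+\cdots+\eta_{k-1})}+o(1).
\]
Applying this for $k=m,\ldots,1$ gives
$\E\exp(\ii\sum_J\alpha_J\xi_J)\to\exp(-\sum_J\alpha_J^2/2)$.
\end{proof}

We can now assemble the pieces.

\begin{proof}[Proof of Theorem~\ref{thm:S}]
We begin with the cubes of a fixed grid. Fix $m$ and, for $n\ge m$, take the
blocks $A_j=\{i:\fl{n(j-1)/m}<i\le\fl{nj/m}\}$. Let $J\subset[m]$ with
$|J|=q\in I$. Rounding the endpoints of $\Gamma_{m,J}$ down to multiples of $1/n$
changes it by a set of volume at most $2q/n$. The mass that $\nu_{n,q}$ gives to
the rounded box is exactly
\[
a_{n,q}^{-1}\sum_{l=1}^p\prod_{j\in J}\sum_{i\in A_j}Z_{i,l}
=\xi_J\prod_{j\in J}(|A_j|/n)^{1/2}.
\]
So $\nu_{n,q}(\Gamma_{m,J})=m^{-q/2}\xi_J+o_p(1)$ by Lemma~\ref{lem:mom}. By
Lemma~\ref{lem:clt}, these variables converge jointly over $q$ and $J$ to
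independent $N(0,m^{-q})$ variables, that is, to the $\nu_q(\Gamma_{m,J})$.

For a box $B\in\B_q$, let $B^{(m)}$ be the union of the cubes $\Gamma_{m,J}$
contained in $B$. Every interior point of $B\cap\Lambda_q$ lies in $B^{(m)}$ for
all large $m$, so $\lambda((B\setminus B^{(m)})\cap\Lambda_q)\to0$. By
Lemma~\ref{lem:mom} and the definition of $\nu_q$,
\[
\sup_n\big\|\nu_{n,q}(B)-\nu_{n,q}(B^{(m)})\big\|_4
+\big\|\nu_q(B)-\nu_q(B^{(m)})\big\|_4\to0\qquad\text{as }m\to\infty .
\]
Letting first $n\to\infty$ and then $m\to\infty$ in the characteristic functions,
we see that the finite-dimensional distributions of
$\{\nu_{n,q}(B):q\in I,\,B\in\B_q\}$ converge to those of the white noises.
Together with Lemma~\ref{lem:tight}, this shows that each $\nu_q$ has a continuous
version on $\B_q$ and that $\{\nu_{n,q}\}_{q\in I}\leadsto\{\nu_q\}_{q\in I}$. The
rounding in \eqref{eq:rep} moves each endpoint by at most $1/n$, so its effect is
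uniformly $o_p(1)$ by tightness. This proves the asserted convergence. The limits
are independent across $q$ because the $\nu_q$ are.

It remains to compute the covariance. For $c_1\le c_2$, the two boxes intersect in
\[
(L_1\cap L_2)^{c_1}\times(R_1\cap L_2)^{c_2-c_1}\times(R_1\cap R_2)^{q-c_2}.
\]
The three intervals are disjoint and, when nonempty, ordered from left to right.
The fraction of this box that lies in $\Lambda_q$ is therefore
$1/\{c_1!\,(c_2-c_1)!\,(q-c_2)!\}$. Multiplying the resulting volume by
$c_1!\,(q-c_1)!\,c_2!\,(q-c_2)!$ gives \eqref{eq:cov}.
\end{proof}

\end{document}
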